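# Data Shifts Need Not Hurt CoT: Efficient Learning from Poisoned Chains of Any Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Chain of thought (CoT) makes hard computations learnable from clean data, but teacher forcing can amplify corruption by a factor equal to the chain length $T$. We show that efficient learners can avoid this. For deterministic reasoners, including all bounded fan-in circuits with unknown wiring, we give a polynomial-time approximation scheme. On an arbitrary sequence of training traces, the learner's error rate on whole traces approaches at most $1+1/r$ times that of the best program. The time is $N^{O(r)}$, up to polynomial factors, for a parameter table of size $N$. For stochastic reasoners, including autoregressive linear models with bounded logits, we obtain the factor $O(1+\sqrt B/r)$ in squared Hellinger distance, where $B\le T$ bounds the randomness in a trace. The best earlier factor for linear models was $O(\sqrt T)$, which is optimal for proper learners. Our bound passes that barrier and gives a constant factor in time $N^{O(\sqrt T)}$.

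## 1 Introduction

Intermediate steps change what can be learned. Parity resists gradient-based learning from input-output pairs but is learned quickly with CoT (Wies et al., 2023; Kim and Suzuki, 2025). With suitable steps, every efficiently computable function becomes learnable (Malach, 2024; Joshi et al., 2025). These results assume clean data. Yin, Banerjee and Singh (2025) dropped that assumption for a one-layer transformer learning $k$-parity. They found that distribution shift and poisoned steps both damage training, and they asked about other problems and other decompositions.

There is a general reason for pessimism: teacher forcing scores tokens separately, so a poisoned trace casts $T$ votes. Suppose that step $t$ either copies the input bit $x_t$, which is correct, or outputs $0$. Let the clean prompts be uniform over the unit vectors, and give the poisoned example $(1^T,0^T)$ probability $2/T$. Minimizing token errors selects the wrong rule at every step, and the result fails on every clean prompt. Exhaustive search over whole programs avoids this failure but takes exponential time.

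**Motivations.** Our main question is the following.

> Must an efficient learner become more fragile as the chain of thought grows?

We divide it into four questions, all answered in Section 4.

1. How much poisoning can be tolerated, and does this depend on $T$?
2. What changes when the reasoner is itself random?
3. What happens when distribution shift and poisoning occur together?
4. Which patterns of corruption defeat every learner?

**Choice of the models.** We study two classes. In a *local program*, each step consults one entry of an unknown table. This is the feature that makes the parity decomposition learnable, and circuits and Turing machines share it. *Linear models* are the standard test case for computational questions about misspecified sequence models.

**Contributions.**

1. Theorem 4.1 gives the factor $1+1/r$ for deterministic local programs, with no assumption on the data. A list version remains useful when most traces are poisoned.
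2. Theorem 4.2 gives the factor $O(1+\sqrt B/r)$ for stochastic local programs and for linear models with bounded logits, over any alphabet.
3. Corollary 4.3 handles a shifted test distribution together with an adversary who inspects the entire sample.
4. Proposition 4.4 shows that corruption has to be counted in traces. Under standard hardness assumptions, it also shows that the learner must be improper and that its exponent must grow with $r$.

## 2 Related works

**Learning with CoT.** Joshi et al. (2025) introduced a PAC model for CoT. For clean data, sample complexity independent of $T$ was established by Hanneke et al. (2026) and sharpened by Li (2026) and Altabaa et al. (2026). Doron-Arad et al. (2026) prove the online analogue. Our concern is running time when no program fits the data.

**Error amplification.** Maximum likelihood does not amplify error when the model is well specified (Foster et al., 2024). Under misspecification, Rohatgi et al. (2025) show that next-token objectives can lose a factor $\Omega(T)$, while an inefficient estimator loses $O(1)$. For binary linear models they obtain $\lceil T/K\rceil$ in polynomial time for each constant $K$. They also rule out $\exp((\log T)^{1-\Omega(1)})$ under a noisy parity assumption.

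Jiang et al. (2026) obtain $O(\min\{d,\sqrt T\})$ for binary linear models in dimension $d$. They prove that $\sqrt T$ is optimal, uniformly in $d$, for efficient proper learners, and they leave unrestricted learners open. Xu et al. (2026) obtain a factor independent of $T$ against a KL benchmark, which a small amount of poisoning can make large.

**Techniques we build on.** Theorem 4.1 runs online gradient ascent (Zinkevich, 2003) on the relaxation of Sherali and Adams (1990). Learning improperly through a relaxation follows Hazan et al. (2012) and Christiano (2014). The case $r=1$ is close to known ideas. Its decoder and loss are the token-wise majority vote and worst-step error used by Altabaa et al. (2026), and updating once per trace recalls Collins and Roark (2004).

Theorem 4.2 uses defensive forecasting (Vovk et al., 2005), which Farina and Perdomo (2026) apply to generation. It also uses bounded likelihood-ratio tests as in $\rho$-estimation (Baraud and Birgé, 2018), second moments as in robust statistics (Diakonikolas et al., 2016; Jiang et al., 2026), and the quadratic saving of Chebyshev polynomials (Linial and Nisan, 1990). The new ingredients are the decoder in Appendix A and the polynomial test in Appendix B.

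## 3 Problem setup

**Notation.** An example is a prompt $x$ with a trace $z\in\Sigma^T$, both from finite sets. The prefix at step $t$ is $u_t=(x,z_1,\dots,z_{t-1})$. A model $Q$ assigns a distribution $Q(\cdot\mid x)$ on traces to each prompt. For a prompt law $D$, the joint law is written $DQ$. We use

$$\operatorname{err}_P(Q)=\mathbb E_{(x,z)\sim P}[1-Q(z\mid x)],\qquad H^2(P,P')=\sum_{x,z}\Big(\sqrt{P(x,z)}-\sqrt{P'(x,z)}\Big)^2 .$$

Both control the final answer. The first bounds the probability of disagreeing with it, and the second satisfies $P(E)\le2P'(E)+2H^2(P,P')$ for every event $E$.

The letter $C$ denotes an absolute constant. Running times count real operations and evaluations of the maps that define the class. We treat convex quadratic programs as solvable exactly in polynomial time, and we assume $N\ge2$ below.

### 3.1 The reasoners

**Local programs.** A program is a table $\theta\in[M]^m$, and $N=mM$. A known map $j(u)\in[m]$ selects the entry consulted at prefix $u$. Known distributions $\pi(\cdot\mid u,v)$, for $v\in[M]$, give the next token:

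$$\pi_\theta(\cdot\mid u)=\pi(\cdot\mid u,\theta_{j(u)}).$$

The class is *deterministic* if each $\pi(\cdot\mid u,v)$ is a point mass, at a token $f(u,v)$. We then write $z_\theta(x)$ for the trace of $\theta$ on $x$.

For example, consider circuits with $d$ inputs and $T$ gates of fan-in $c$, whose trace lists the gate values. Entry $t$ specifies the wiring and truth table of gate $t$, so $m=T$ and $M\le2^{2^c}(d+T)^c$. This includes the parity tree of Yin et al. Other examples are Turing machines with unknown transition tables whose traces list their transitions, and circuits with random gates from a polynomial-size library.

**Linear models.** Here $\pi_\theta(a\mid u)\propto\exp\langle\theta,\psi(u,a)\rangle$ for known features $\psi$. We assume $\theta\in\Theta\subseteq[-1,1]^N$, $\|\psi\|_1\le N$ and $|\langle\theta,\psi\rangle|\le L$. After rescaling and padding, the class of Jiang et al. has this form with $L=1$ and $N=d^2$.

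We set $\kappa=1$ for local programs and $\kappa=12L+3$ for linear models.

**Surprise.** We measure the randomness in a trace by

$$s_\theta(x,z)=\sum_{t=1}^T\big(1-\pi_\theta(z_t\mid u_t)\big)\le\min\{T,\,-\log\pi_\theta(z\mid x)\},$$

and let $\tau_B(D,\theta)=\Pr_{D\pi_\theta}[s_\theta>B]$. Always $\tau_T=0$. If at most $B$ steps of each trace are random, then $\tau_B=0$ however long the trace is. This quantity concerns only the clean reasoner and places no restriction on poisoned traces.

### 3.2 Learning under data shifts

An online learner chooses a model $Q_i$ from the first $i-1$ examples and then sees $(x_i,z_i)$. The prompts may drift arbitrarily, and any tokens of any trace may be wrong. After $n$ rounds, the batch output is the mixture $\bar Q=\frac1n\sum_iQ_i$. A learner is *proper* if it outputs a member of the class. Ours are improper.

## 4 Theoretical results

### 4.1 Deterministic reasoning has no error amplification

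**Theorem 4.1.** Fix a class of deterministic local programs and integers $r,n\ge1$. There are online learners, running in time $\operatorname{poly}(N^r,T,|\Sigma|)$ per round, with the following guarantees on every sequence of $n$ examples.

(a) The first outputs efficiently samplable models with

$$\sum_{i=1}^n\big(1-Q_i(z_i\mid x_i)\big)\le\Big(1+\frac1r\Big)\Big(\min_\theta\#\{i:z_i\ne z_\theta(x_i)\}+\sqrt{2N^rn}\Big).$$

(b) The second outputs a list of at most $r$ traces for each prompt. For every $\theta$, the number of rounds in which $z_i=z_\theta(x_i)$ and the list misses $z_i$ is at most $n/(r+1)+\sqrt{2N^rn}$.

**Tolerance of poisoning.** By (a), a poisoned trace costs at most $1+1/r$ mistakes, whatever its length and contents. This answers Question 1.

For (b), suppose that the examples are independent and only a fraction $\alpha$ come from the true program. For large $n$, the list of a uniformly random round misses the clean trace with probability at most $1/(\alpha r)$. Thus a list of constant size suffices even if 99% of the data is poisoned.

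*Proof sketch.* We maintain consistent distributions on all sets of at most $r$ table entries. The score of a trace is the least probability, over these sets, that the entries agree with it. The score is concave, so it can be learned online. Any $r+1$ traces separate at no more than $r$ branching points, which forces their scores to sum to at most one. A beam of width $r$ therefore finds every trace with score above $1/(r+1)$, and the scores of those traces can serve as probabilities. Appendix A gives the full proof. ∎

### 4.2 Stochastic reasoning pays only for its randomness

**Theorem 4.2.** Fix a class of local programs or linear models, an integer $r\ge1$, $B\in[0,T]$ and $\varepsilon\in(0,1)$. Let $n\ge C\kappa^2(B+1)^6(3N)^{12r}/\varepsilon^2$. There is an online learner with the following guarantee. Let example $i$ have any law $P_i$ given the past, and let $D_i$ be any prompt law determined by the past. Then for every $\theta$,

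$$\frac1n\sum_{i=1}^n\mathbb E\,H^2(D_iQ_i,D_i\pi_\theta)\le\frac1n\sum_{i=1}^n\mathbb E\Big[C\kappa\Big(1+\frac{\sqrt B}r\Big)H^2(P_i,D_i\pi_\theta)+14\,\tau_B(D_i,\theta)\Big]+\varepsilon .$$

The learner is not given $P_i$ or $D_i$. Training, and computing the next-token probabilities of $Q_i$, take time $\operatorname{poly}(n,T,|\Sigma|)$.

**Length versus randomness.** For local programs with boundedly many random steps, $r=1$ already gives a constant factor. For an arbitrary reasoner we may take $B=T$. Then $r=\lceil\sqrt T\rceil$ gives the factor $O(\kappa)$ in time $N^{O(\sqrt T)}\operatorname{poly}(\kappa,|\Sigma|,1/\varepsilon)$. This answers Question 2.

**The barrier for proper learners.** Jiang et al. (2026, Theorem 2) give a constant $c>0$ such that no polynomial-time proper learner for binary linear models achieves the factor $c\sqrt T$ with probability $9/10$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. With $r$ a large constant, Corollary 4.3(a) below and Markov's inequality achieve this factor in polynomial time for all large $T$. So the barrier does not extend to unrestricted learners.

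*Proof sketch.* For each $\theta$ we sum bounded next-token tests of the learner against $\pi_\theta$. A polynomial weight of degree $r-1$ reduces the quadratic variation of this sum to $R^2=O(1+B/r^2)$ on every trace. Adding a compensated square produces a statistic $G(\theta)\ge-O(R)$, so a poisoned trace can cancel only $O(R)$ units of evidence. The statistic has degree $O(r)$ in $\theta$, and its increments have mean zero under the learner's own forecasts. The learner can therefore keep its average near zero for all $\theta$ at once. Appendix B gives the full proof. ∎

### 4.3 Joint shifts and the limits of robustness

**Corollary 4.3.** Suppose that examples have $\ell$-bit encodings. With sample size and time $\operatorname{poly}(N^r,T,|\Sigma|,\kappa,\ell,1/\varepsilon)$, one can learn a model $\bar Q$ as follows. In each part, the first bound is for deterministic local programs and the second is for the classes of Theorem 4.2.

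(a) *Misspecification.* Given independent examples from any law $P$ with prompt marginal $D$,

$$\mathbb E\operatorname{err}_P(\bar Q)\le(1+1/r)\min_\theta\operatorname{err}_P(\pi_\theta)+\varepsilon,$$

$$\mathbb E\,H^2(D\bar Q,P)\le\inf_\theta\Big\{C\kappa(1+\sqrt B/r)\,H^2(D\pi_\theta,P)+28\,\tau_B(D,\theta)\Big\}+\varepsilon .$$

(b) *Poisoning and shift.* An adversary inspects an independent sample from $D\pi_\theta$ and replaces an $\eta$ fraction of its examples. The test prompts have a law $D'$ with $D'(E)\le D(E)/\rho+\delta$ for all events $E$. Then

$$\mathbb E\operatorname{err}_{D'\pi_\theta}(\bar Q)\le\frac{(2+1/r)\eta+\varepsilon}\rho+\delta,$$

$$\mathbb E\,H^2(D'\bar Q,D'\pi_\theta)\le\frac{C\kappa(1+\sqrt B/r)\eta+14\,\tau_B(D,\theta)+\varepsilon}\rho+2\delta .$$

This answers Question 3. The imbalanced parity distribution of Yin et al., tested on uniform inputs, is the case $\delta=0$ with their parameter $\rho>0$.

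**Proposition 4.4.** For deterministic local programs, the following hold.

(a) Changing one token in each trace can force every learner to have expected error at least $1/2$ on clean data.

(b) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time proper learner achieves any constant factor in place of $1+1/r$ in Corollary 4.3(a).

(c) Suppose the first bound of Corollary 4.3(a) could be achieved, with sampling from the output included, in time polynomial in $r$ and the other parameters. Then $k$-sparse parities on $d$ bits with noise rate $1/4$ could be distinguished from random labels in time $\operatorname{poly}(d,2^k)$.

Part (a) answers Question 4. In the worst case, a tolerance of order $1/T$ measured in tokens is unavoidable, because corruption can be spread thinly over all traces. The conclusion of (c) is conjectured to be false for $k=\lceil\log d\rceil$. Both results are proved in Appendix C.

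## 5 Conclusion

Long chains of thought need not be fragile. For deterministic local programs, an efficient learner can match the best program up to any fixed factor above one, under arbitrary shifts and poisoning. For stochastic reasoners, the factor is controlled by the randomness of the trace and decreases with additional computation.

**Limitations.** We do not know whether $\sqrt B/r$ is the best possible trade-off. In particular, we do not obtain $T^{1/2-\Omega(1)}$ in polynomial time when $B=T$. Our sample bounds are large polynomials, much larger than that of Jiang et al. The learners are designed for these model classes, and we make no claim about gradient descent on transformers.

## References

- A. Altabaa, J. Lafferty, O. Montasser (2026). Optimal autoregressive chain-of-thought learning via bagging. arXiv:2611.21597.
- Y. Baraud, L. Birgé (2018). Rho-estimators revisited: general theory and applications. *Annals of Statistics*.
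- P. Christiano (2014). Online local learning via semidefinite programming. *STOC*.
- M. Collins, B. Roark (2004). Incremental parsing with the perceptron algorithm. *ACL*.
- I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart (2016). Robust estimators in high dimensions without the computational intractability. *FOCS*.
- I. Dinur, D. Steurer (2014). Analytical approach to parallel repetition. *STOC*.
- I. Doron-Arad, I. Mehalel, E. Mossel (2026). A theory of online learning with autoregressive chain-of-thought reasoning. arXiv:2605.06819.
- G. Farina, J. C. Perdomo (2026). Defensive generation. arXiv:2602.21390.
- D. Foster, A. Block, D. Misra (2024). Is behavior cloning all you need? arXiv:2407.15007.
- S. Hanneke, I. Mehalel, S. Moran (2026). Sample complexity of autoregressive reasoning: chain-of-thought vs. end-to-end. arXiv:2604.12013.
- E. Hazan, S. Kale, S. Shalev-Shwartz (2012). Near-optimal algorithms for online matrix prediction. *COLT*.
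- T. S. Jayram (2009). Hellinger strikes back. *APPROX-RANDOM*.
- T. Jiang, H. Zhang, Y. Li, S. Cai (2026). Square-root error amplification in proper autoregressive learning. arXiv:2611.40738.
- N. Joshi, G. Vardi, A. Block, S. Goel, Z. Li, T. Misiakiewicz, N. Srebro (2025). A theory of learning with autoregressive chain of thought. *COLT*.
- J. Kim, T. Suzuki (2025). Transformers provably solve parity efficiently with chain of thought. *ICLR*.
- Z. Li (2026). The optimal sample complexity of learning autoregressive chain-of-thought. arXiv:2607.07423.
- N. Linial, N. Nisan (1990). Approximate inclusion-exclusion. *Combinatorica*.
- E. Malach (2024). Auto-regressive next-token predictors are universal learners. *ICML*.
- D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, D. Foster (2025). Computational-statistical tradeoffs at the next-token prediction barrier. arXiv:2502.12465.
- H. Sherali, W. Adams (1990). A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.*
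- V. Vovk, A. Takemura, G. Shafer (2005). Defensive forecasting. *AISTATS*.
- N. Wies, Y. Levine, A. Shashua (2023). Sub-task decomposition enables learning in sequence to sequence tasks. *ICLR*.
- Y. Xu, Y. Yuan, R. Zhan (2026). Autoregressive learning in joint KL: sharp oracle bounds and lower bounds. arXiv:2605.12316.
- L. Yin, D. Banerjee, G. Singh (2025). Data shifts hurt CoT: a theoretical study. arXiv:2506.10647.
- M. Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

# Technical Appendices

## A Proof of Theorem 4.1

### A.1 Scores and decoding

Let $\mathcal J$ be the family of nonempty subsets of $[m]$ of size at most $r$, so $|\mathcal J|\le m^r$. Let $\mathcal K$ be the polytope of families $\mu=(\mu_J)_{J\in\mathcal J}$ in which $\mu_J$ is a distribution on $[M]^J$, and $\mu_I$ is the marginal of $\mu_J$ whenever $I\subseteq J$. It has a description of size $N^{O(r)}$ and squared Euclidean diameter at most $2m^r$.

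For a prompt $x$ and a string $y$ of length at most $T$, write $u_t=(x,y_{<t})$ and define

$$A_j(x,y)=\{v\in[M]: f(u_t,v)=y_t\text{ for all }t\le|y|\text{ with }j(u_t)=j\},$$

$$a_\mu(x,y)=\min_{J\in\mathcal J}\ \mu_J\Big(\prod_{j\in J}A_j(x,y)\Big).$$

The score $a_\mu(x,y)$ cannot increase when $y$ is extended. If $\mu^\theta\in\mathcal K$ consists of the point masses given by a program $\theta$, then $a_{\mu^\theta}(x,z)=\mathbf 1\{z=z_\theta(x)\}$.

**Lemma A.1.** If $y^1,\dots,y^s$ are distinct strings of equal length and $s\le r+1$, then $\sum_ia_\mu(x,y^i)\le1$.

*Proof.* Assume $s\ge2$. The prefix tree of these strings has $s$ leaves, so it has at most $s-1\le r$ branching nodes. Let $J\in\mathcal J$ consist of the entries $j(u)$ consulted at those nodes.

Any two of the strings, $y^i$ and $y^{i'}$, leave some branching node $u$ by different tokens. No value $v$ makes $f(u,v)$ equal to both tokens, so $A_{j(u)}(x,y^i)$ and $A_{j(u)}(x,y^{i'})$ are disjoint. The sets $\prod_{j\in J}A_j(x,y^i)$ are therefore pairwise disjoint. Their $\mu_J$-probabilities bound the scores and sum to at most one. ∎

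Call a string *heavy* if its score exceeds $1/(r+1)$. By Lemma A.1, at most $r$ strings of each length are heavy, and their scores sum to at most one. Prefixes of heavy strings are heavy. We can thus find all heavy traces by repeatedly appending each token and discarding the strings that are not heavy.

Let $Q_\mu(\cdot\mid x)$ give each heavy trace its score, and put the remaining mass on a fixed trace. For every example,

$$1-Q_\mu(z\mid x)\le(1+1/r)\big(1-a_\mu(x,z)\big).\tag{1}$$

If $z$ is heavy, this holds because $Q_\mu(z\mid x)\ge a_\mu(x,z)$. Otherwise the right side is at least one.

### A.2 Learning the scores

Start at any $\mu_1\in\mathcal K$. In round $i$, choose $J$ attaining the minimum in $a_{\mu_i}(x_i,z_i)$. Let $g_i$ be the indicator vector of $\prod_{j\in J}A_j(x_i,z_i)$ in block $J$. Then $\|g_i\|_2^2\le M^r$, and for every $\nu\in\mathcal K$,

$$a_\nu(x_i,z_i)-a_{\mu_i}(x_i,z_i)\le\langle g_i,\nu-\mu_i\rangle .$$

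An *update* sets $\mu_{i+1}$ to the Euclidean projection of $\mu_i+\lambda g_i$ onto $\mathcal K$, where $\lambda=\sqrt{2m^r/(nM^r)}$. It satisfies

$$\|\mu_{i+1}-\nu\|_2^2\le\|\mu_i-\nu\|_2^2-2\lambda\langle g_i,\nu-\mu_i\rangle+\lambda^2M^r .$$

Suppose we update in a set $I$ of rounds and leave $\mu_i$ unchanged in the others. Summing with $\nu=\mu^\theta$, and using $m^r/\lambda+\lambda nM^r/2=\sqrt{2N^rn}$, gives

$$\#\{i\in I:z_i=z_\theta(x_i)\}\le\sum_{i\in I}a_{\mu_i}(x_i,z_i)+\sqrt{2N^rn}.\tag{2}$$

For (a), update in every round, output $Q_{\mu_i}$, and combine (1) with (2). For (b), output the heavy traces and update only when they miss $z_i$. Every summand in (2) is then at most $1/(r+1)$. ∎

## B Proof of Theorem 4.2

Encode a local program by its indicator vector $(\theta_{j,v})\in\{0,1\}^N$. Both classes are then indexed by a set $\Theta\subseteq[-1,1]^N$.

We work with formal polynomials in $\theta$. Their norms and inner products are those of their coefficient vectors, so $\|FG\|_1\le\|F\|_1\|G\|_1$ and $\|F\|_2\le\|F\|_1$.

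Sections B.1 and B.2 construct a test, and Section B.3 gives a learner that passes it. Sections B.4 and B.5 show that passing the test implies the theorem.

### B.1 Next-token tests

**Lemma B.1.** For each prefix $u$, token $a$ and $s\in(0,1]$, one can compute an affine polynomial $\varphi(u,a,s)$ such that

$$\|\varphi(u,a,s)\|_1\le N,\qquad\|\varphi(u,a,s)-\varphi(u,a,s')\|_1\le N|\log(s/s')| .$$

Moreover, for each $\theta\in\Theta$ and $u$ there is a number $c$, independent of $a$ and $s$, such that

$$\varphi(u,a,s)(\theta)+c=\gamma\,\frac{\pi_\theta(a\mid u)-s}{\pi_\theta(a\mid u)+s}\quad\text{for some }\gamma=\gamma(\theta,u,a,s)\in[1/\kappa,1].\tag{3}$$

*Proof.* For local programs take $c=0$ and

$$\varphi(u,a,s)=\sum_v\theta_{j(u),v}\,\frac{\pi(a\mid u,v)-s}{\pi(a\mid u,v)+s}.$$

Each coefficient lies in $[-1,1]$ and is $1$-Lipschitz in $\log s$.

For linear models take

$$\varphi(u,a,s)=\kappa^{-1}\big(\langle\theta,\psi(u,a)\rangle-\operatorname{clip}(\log(|\Sigma|s))\big),$$

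where $\operatorname{clip}$ projects onto $[-2L-1,2L+1]$. The norm bounds follow from $\|\psi\|_1\le N$.

Choose $c$ so that adding it replaces $\langle\theta,\psi(u,a)\rangle$ by $\log(|\Sigma|\pi_\theta(a\mid u))$, which lies in $[-2L,2L]$. Put $y=\log(\pi_\theta(a\mid u)/s)$. Then $\kappa(\varphi+c)$ has the sign of $y$, and its magnitude lies between $\min\{1,|y|\}$ and $\min\{4L+1,|y|\}$. Hence

$$\kappa^{-1}\min\{1,|y|\}\le|\varphi+c|\le\tfrac13\min\{1,|y|\}.$$

The fraction in (3) equals $\tanh(y/2)$, whose magnitude lies between $\frac13\min\{1,|y|\}$ and $\min\{1,|y|\}$. This proves (3). ∎

### B.2 The test for a whole trace

Put $\Lambda=8B+8$, and replace $r$ by $\min\{r,\lfloor\sqrt\Lambda\rfloor\}$. Set $\lambda=\Lambda/r^2\ge1$ and $R=\sqrt{20\lambda}$. In terms of the original $r$, we have $1\le R\le C(1+\sqrt B/r)$.

With $\mathsf T_j$ the Chebyshev polynomials, define

$$p(v)=r^{-2}\sum_{i,j=1}^r\mathsf T_{|i-j|}(1-2v/\Lambda).$$

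At $v=\Lambda\sin^2\alpha$ this is the Fejér kernel

$$p(v)=r^{-2}\sum_{i,j}\cos(2(i-j)\alpha)=\Big(\frac{\sin r\alpha}{r\sin\alpha}\Big)^2 .$$

We have $\cos2j\alpha\ge1-2j^2\sin^2\alpha$ and $r^{-2}\sum_{i,j}(i-j)^2\le r^2/6$. Consequently, for $v\in[0,\Lambda]$,

$$\max\{0,1-v/3\}\le p(v)\le\min\{1,\lambda/v\}\le\frac{2\lambda}{\lambda+v}.\tag{4}$$

Let $Q$ be any model with positive next-token probabilities. Given an example, write $q_t=Q(\cdot\mid u_t)$ and $\sigma_t=\sum_{s\le t}(1-q_s(z_s))$. Call step $t$ *active* if $\sigma_{t-1}\le2B+2$. Define the polynomials

$$\xi_t=\varphi(u_t,z_t,q_t(z_t))-\sum_aq_t(a)\,\varphi(u_t,a,q_t(a)),\qquad V_t=\sum_{s\le t}\xi_s^2,$$

$$w_t=\mathbf 1\{t\text{ active}\}\,p(V_{t-1}),\qquad S_t=\sum_{s\le t}w_s\xi_s,\qquad U=\sum_{t\le T}w_t^2\xi_t^2 .$$

The test is

$$G=S_T+\frac{S_T^2-U}{8R}=\sum_{t=1}^Tc_t\xi_t,\qquad\text{where } c_t=w_t\Big(1+\frac{S_{t-1}}{4R}\Big).\tag{5}$$

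It has degree at most $4r$. The polynomial $c_t$ is determined before $q_t$ and $z_t$ are chosen.

**Lemma B.2.** On every example and at every $\theta\in\Theta$, we have $|\xi_t|\le2$, $0\le w_t\le1$, and

$$G\ge\max\{S_T-U/8,\ -3R\}.$$

Moreover, $\|c_t\|_1\le\Gamma^2$ and $\|G\|_1\le\Gamma^2$, where $\Gamma=\Lambda(3N)^{2r}$.

*Proof.* The constant $c$ in (3) cancels in $\xi_t$. Writing $\xi_t$ as a $q_t$-average of differences, with the term $a=z_t$ equal to zero, gives

$$|\xi_t(\theta)|\le2(1-q_t(z_t)),\qquad\|\xi_t\|_1\le2N(1-q_t(z_t)).$$

At an active step $V_{t-1}(\theta)\le4\sigma_{t-1}\le\Lambda$, so (4) applies and $0\le w_t\le1$. Since $\lambda+V_t\le5(\lambda+V_{t-1})$,

$$w_t^2\xi_t^2\le\frac{4\lambda^2(V_t-V_{t-1})}{(\lambda+V_{t-1})^2}\le20\lambda^2\Big(\frac1{\lambda+V_{t-1}}-\frac1{\lambda+V_t}\Big).$$

Summing gives $U\le R^2$. Since $S+S^2/(8R)\ge-2R$ for all real $S$, we obtain $G\ge-3R$. The bound $G\ge S_T-U/8$ follows from $R\ge1$.

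For the norms, at an active step $\|V_{t-1}\|_1\le N^2\Lambda$, so $\|1-2V_{t-1}/\Lambda\|_1\le3N^2$. The recurrence $\mathsf T_{j+1}(y)=2y\mathsf T_j(y)-\mathsf T_{j-1}(y)$ then gives $\|w_t\|_1\le(9N^2)^{r-1}$. The sum of $1-q_t(z_t)$ over active steps is at most $2B+3$. Thus $\sum_t\|w_t\xi_t\|_1\le\Gamma$. By (5), both norms are at most $\Gamma(1+\Gamma/4)\le\Gamma^2$. ∎

### B.3 The learner

The learner stores a polynomial. It starts with $W_0=0$ and sets $W_i=W_{i-1}+G_i$, where $G_i$ is the test of $Q_i$ on example $i$.

The model $Q_i$ is defined along each prefix recursively. At $u_t$ it chooses a positive distribution $q_t$ such that

$$\langle W_{i-1},c_t\xi_t\rangle\le1/T\quad\text{for every possible value of }z_t.\tag{6}$$

**Lemma B.3.** Such a distribution can be computed deterministically in time $\operatorname{poly}(n,\Gamma,T,|\Sigma|)$.

*Proof.* Put $g_a(s)=\langle W_{i-1},c_t\varphi(u_t,a,s)\rangle$ and $K=nN\Gamma^4$. By Lemmas B.1 and B.2, $|g_a|\le K$ and $g_a$ is $K$-Lipschitz in $\log s$. Write $g(q)=(g_a(q(a)))_a$, and let $e_a$ be the point mass at $a$. Condition (6) says that $\langle g(q),e_a-q\rangle\le1/T$ for every $a$.

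Let $\beta=1/(4KT|\Sigma|)$ and $e_a'=(1-\beta|\Sigma|)e_a+\beta\mathbf 1$. Start from the uniform distribution. While some $a$ violates the condition, replace $q$ by $q+\zeta(e_a'-q)$, where $\zeta=\beta/(4KT)$. All entries of $q$ remain at least $\beta$.

On this domain, the function $F(q)=\sum_a\int_\beta^{q(a)}g_a(s)\,ds$ satisfies $|F|\le K$, and its gradient $g$ is $(K/\beta)$-Lipschitz. Because $\|e_a-e_a'\|_1\le2\beta|\Sigma|$, a violation implies $\langle g(q),e_a'-q\rangle>1/(2T)$. Each step therefore increases $F$ by at least

$$\frac\zeta{2T}-\frac K\beta\zeta^2=\frac\beta{16KT^2}.$$

The loop ends within $32K^2T^2/\beta$ steps. All polynomials involved have $N^{O(r)}$ coefficients. ∎

By (5) and (6), $\langle W_{i-1},G_i\rangle\le1$. Hence $\|W_i\|_2^2\le\|W_{i-1}\|_2^2+2+\Gamma^4$, and $\|W_n\|_2\le\Gamma^2\sqrt{2n}$. There are at most $(N+1)^{4r}\le\Gamma^2$ monomials of degree at most $4r$, each bounded by one on $\Theta$. By Cauchy–Schwarz, on every sequence of examples,

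$$\frac1n\sum_{i=1}^nG_i(\theta)\le\Gamma^3\sqrt{2/n}\qquad\text{for all }\theta\in\Theta.\tag{7}$$

### B.4 The test detects a wrong model

Fix $Q$, $\theta$ and $D$. In this subsection, polynomials are evaluated at $\theta$ and expectations are under $D\pi_\theta$. Let $\mathbb E_t$ denote expectation given $u_t$. Write $\pi_t=\pi_\theta(\cdot\mid u_t)$, and define

$$h_t^2=\sum_a\big(\sqrt{\pi_t(a)}-\sqrt{q_t(a)}\big)^2,\qquad\Delta_t=\mathbb E_t\xi_t,\qquad A=\sum_tw_t\Delta_t,$$

$$\omega=\mathbb E\min\Big\{1,\sum_th_t^2\Big\},\qquad b=\mathbb E\min\{1,A\}.$$

Let $\phi_a$ be the value of (3) at $(u_t,a,q_t(a))$. Then $\Delta_t=\sum_a\phi_a(\pi_t(a)-q_t(a))$. The bounds $1/\kappa\le\gamma\le1$ give

$$h_t^2\le\kappa\Delta_t,\qquad\mathbb E_t\xi_t^2\le2\sum_a(\pi_t(a)+q_t(a))\phi_a^2\le2\Delta_t .\tag{8}$$

The first lemma is a truncated form of Hellinger subadditivity (compare Jayram, 2009).

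**Lemma B.4.** $H^2(DQ,D\pi_\theta)\le14\omega$.

*Proof.* Let $Z_t=\prod_{s\le t}\sqrt{q_s(z_s)/\pi_s(z_s)}$. Then $H^2=2-2\mathbb EZ_T$ and $\mathbb E_tZ_t=Z_{t-1}(1-h_t^2/2)$. Also, $Z_t^2$ is a supermartingale.

Let $\nu$ be the first $t\in\{0,\dots,T-1\}$ with $Z_t>2$ or $\sum_{s\le t+1}h_s^2>1$, and let $\nu=T$ if there is none. This is a stopping time because $h_{t+1}$ is known after step $t$. We have

$$1-\mathbb EZ_\nu=\tfrac12\mathbb E\sum_{t\le\nu}Z_{t-1}h_t^2\le\omega,\qquad\mathbb E(Z_\nu-1)^2\le2(1-\mathbb EZ_\nu)\le2\omega .$$

On $\{\nu<T\}$, either $2<Z_\nu\le2(Z_\nu-1)^2$, or else $Z_\nu\le2$ and $\sum_th_t^2>1$. So $\mathbb E[Z_\nu;\nu<T]\le4\omega+2\omega$. It follows that $\mathbb EZ_T\ge\mathbb E[Z_\nu;\nu=T]\ge1-7\omega$. ∎

The second lemma shows that the weights lose little evidence.

**Lemma B.5.** $\omega\le8\kappa b+\tau_B(D,\theta)$.

*Proof.* Call step $t$ *good* if

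$$\sum_{s<t}(1-\pi_s(z_s))\le B,\qquad\sum_{s<t}h_s^2\le1,\qquad V_{t-1}\le1 .$$

Goodness is determined by $u_t$, and the good steps form an initial segment. The triangle inequality on the coordinates $a\ne z_s$ gives $1-q_s(z_s)\le2(1-\pi_s(z_s))+2h_s^2$. Hence a good step is active, and it has $w_t\ge1/2$ by (4).

Let $A_t'$ be the sum of $\Delta_s$ over good steps $s\le t$. It is determined by $u_t$, and $A_T'\le2A$. Let $E$ be the event that $\sum_{t\text{ good}}\xi_t^2>1$. By Markov's inequality and (8),

$$\Pr(E)\le\Pr(A_T'>1)+\mathbb E\sum_t\mathbf 1\{t\text{ good},\,A_t'\le1\}\,\xi_t^2\le3\,\mathbb E\min\{1,A_T'\}\le6b .$$

Suppose that $E$ fails and $s_\theta\le B$. Then either all steps are good, or the first step that is not good violates the second condition. In both cases,

$$\min\Big\{1,\sum_th_t^2\Big\}=\min\Big\{1,\sum_{t\text{ good}}h_t^2\Big\}\le2\kappa\min\{1,A\}.$$

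Thus $\omega\le2\kappa b+6b+\tau_B(D,\theta)$. ∎

**Lemma B.6.** There is a function $Y$ of the example, depending only on $Q$ and $\theta$, such that $-R\le Y\le\min\{1,G(\theta)/32\}$ on every example and

$$H^2(DQ,D\pi_\theta)\le C_0\kappa\,\mathbb E[Y-Y^2/2]+14\,\tau_B(D,\theta),\qquad C_0=112\cdot132 .$$

*Proof.* Let $y_t=w_t\xi_t-w_t^2\xi_t^2/8$, so that $\sum_ty_t=S_T-U/8$. Define

$$X=\exp\Big(-\frac1{32}\sum_ty_t\Big),\qquad Y=\max\{1-X,-R\}.$$

The pointwise bounds on $Y$ follow from $1-e^{-v}\le v$ and Lemma B.2.

We have $|y_t|\le\frac54|w_t\xi_t|\le\frac52$. By (8), $\mathbb E_ty_t\ge\frac34w_t\Delta_t$ and $\mathbb E_ty_t^2\le4w_t\Delta_t$. Using $e^{-v}\le1-v+v^2$ for $|v|\le1$,

$$\mathbb E_te^{-y_t/8}\le1-\frac3{32}w_t\Delta_t+\frac1{16}w_t\Delta_t\le e^{-w_t\Delta_t/32}.$$

Iterating gives $\mathbb E[X^4e^{A/32}]\le1$. By Cauchy–Schwarz and the inequality $1-e^{-A/32}\ge\min\{1,A\}/33$,

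$$\mathbb EX^2\le\big(\mathbb Ee^{-A/32}\big)^{1/2}\le1-b/66 .$$

The map $y\mapsto y-y^2/2$ is increasing on $(-\infty,1]$, and $1-X\le Y\le1$. Therefore

$$\mathbb E[Y-Y^2/2]\ge\tfrac12\mathbb E[1-X^2]\ge b/132 .$$

Lemmas B.4 and B.5 give $H^2\le112\kappa b+14\tau_B$, which completes the proof. ∎

### B.5 From clean data to shifted data

Let $P$ be any law on examples. Put $P^*=D\pi_\theta$ and $v=\sqrt P-\sqrt{P^*}$. Since $|Y|\le R$,

$$\mathbb E_PY-\mathbb E_{P^*}Y=\sum Y\big(2v\sqrt{P^*}+v^2\big)\ge-\tfrac12\mathbb E_{P^*}Y^2-(R+2)H^2(P,P^*).$$

Together with Lemma B.6, this gives

$$H^2(DQ,D\pi_\theta)\le C_0\kappa\Big(\frac{\mathbb E_PG(\theta)}{32}+(R+2)H^2(P,D\pi_\theta)\Big)+14\,\tau_B(D,\theta).$$

Apply this to $(Q_i,P_i,D_i)$ conditionally on the past, take expectations, and average over $i$. By (7), the terms containing $G_i$ contribute at most $C_0\kappa\Gamma^3\sqrt{2/n}/32$. This is at most $\varepsilon$ for the stated $n$. Since $R+2\le C(1+\sqrt B/r)$, the theorem follows. ∎

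## C Proofs for Section 4.3

### C.1 Proof of Corollary 4.3

(a) Since $Q_i$ is independent of example $i$, taking expectations in Theorem 4.1(a) with $n\ge8N^r/\varepsilon^2$ gives the first bound. For the second, apply Theorem 4.2 with $P_i=P$, $D_i=D$ and accuracy $\varepsilon/2$. Then use the convexity of $H^2$ and

$$H^2(D\bar Q,P)\le2H^2(D\bar Q,D\pi_\theta)+2H^2(D\pi_\theta,P).$$

(b) Let $\widehat P$ and $\widetilde P$ be the empirical laws of the clean and poisoned samples, each of size $n'$. Run the online learner on $n$ independent draws from $\widetilde P$.

With fixed tie-breaking, $Q_i$ is determined by fewer than $n$ examples. It therefore belongs to a fixed family of at most $2^{n\ell}$ models. For any fixed family of that many functions $F$, with values in an interval of length $\Omega$, Hoeffding's maximal inequality and $\operatorname{TV}(\widehat P,\widetilde P)\le\eta$ give

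$$\mathbb E\max_F\big(\mathbb E_{D\pi_\theta}F-\mathbb E_{\widetilde P}F\big)\le\Omega\big(\eta+\sqrt{n\ell/n'}\big).\tag{9}$$

In the deterministic case, take $F=1-Q_i(z\mid x)$ and $\Omega=1$. By Theorem 4.1(a), the expected average of $\mathbb E_{\widetilde P}F$ over the rounds is at most $(1+1/r)(\eta+\sqrt{2N^r/n})$.

In the stochastic case, take $F=Y_i$, the function that Lemma B.6 assigns to $Q_i$ and $\theta$, and $\Omega=R+1$. By (7), the expected average of $\mathbb E_{\widetilde P}Y_i$ is at most $\Gamma^3\sqrt{2/n}/32$. Now use (9) and Lemma B.6, dropping the term $-Y^2/2$, and then the convexity of $H^2$.

Choosing $n$ and then $n'$ polynomially large proves both bounds for $D'=D$, with $\rho=1$ and $\delta=0$. Finally, for any function $F$ of the prompt with values in $[0,c]$, integrating its tail probabilities gives $\mathbb E_{D'}F\le\mathbb E_DF/\rho+c\delta$. Apply this to the error at each prompt, with $c=1$ or $c=2$. ∎

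### C.2 Proof of Proposition 4.4

(a) Let $x$ be uniform on $[T]$ and let $\theta\in\{0,1\}^T$. Step $t$ outputs $\theta_t$ if $t=x$, and $0$ otherwise. The adversary sets token $x$ to $0$. The data is then independent of $\theta$. For a uniformly random $\theta$, every learner has expected error at least $1/2$, so the same holds for some fixed $\theta$.

(b) Minimum hitting set, which is equivalent to set cover, is NP-hard to approximate within any constant factor (see Dinur and Steurer, 2014). Take an instance with nonempty sets $E_1,\dots,E_m\subseteq[M]$ and optimum $h$.

Let $T=m$, and let step $t$ output $\mathbf 1\{x=\theta_t\text{ or }\theta_t\notin E_t\}$. The data has $x$ uniform on $[M]$ and $z=0^m$. If $\theta_t\in E_t$ for all $t$, then $\{\theta_1,\dots,\theta_m\}$ is a hitting set of size $M\operatorname{err}_P(\pi_\theta)$. Otherwise the error is one, and we use the hitting set $[M]$.

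The least error is $h/M$. A proper learner with factor $C$ and $\varepsilon=1/M$ therefore yields a hitting set of expected size at most $Ch+1$. Markov's inequality and repetition give a randomized constant-factor approximation.

(c) Given $(x,y)\in\{\pm1\}^d\times\{\pm1\}$, draw $z\in\{\pm1\}^k$ uniformly subject to $\prod_tz_t=y$. Let step $t$ output $x_{\theta_t}$, where $\theta\in[d]^k$.

If $y$ is a $k$-parity with noise rate $1/4$, some program reproduces $z$ with probability $\frac32\cdot2^{-k}$. With $1/r=\varepsilon=2^{-k-3}$, the learner reproduces a fresh trace with probability at least $\frac54\cdot2^{-k}$. If $y$ is uniform and independent of $x$, then so is $z$, and every learner succeeds with probability exactly $2^{-k}$. Repeating training and prediction $O(4^k)$ times distinguishes the two cases. ∎
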